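# Nonlinear Covariate Balance at All Degrees Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear Gram-Schmidt Walk (GSW) design of Chen & Zhang (2026) divides a unit budget of weights among the tensor moments of the covariates. To balance all moments up to degree $D$, it must inflate at least one imbalance bound by a factor of $D+1$. We reduce this factor to $O(\log^3 D)$ at any fixed robustness level, for any number of units and covariates. A single design, computable in polynomial time, satisfies their covariance and variance bounds for all weight sequences at once. Only the ridge penalty is multiplied by this factor. With $n$ units, the factor $O(\log n\,(\log\log nD)^2)$ also preserves their subgaussian tail bound. We show that no choice of Gram matrix in the GSW guarantee gives a factor below $(D+1)/2$, and that highly robust designs must lose a logarithmic factor.

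## 1. Introduction

In a randomized experiment, the assignment distribution is fixed before any outcome is observed. Making the two arms similar in their covariates improves precision when the covariates explain the outcomes. Keeping the assignments nearly independent protects the estimate when they do not.

The GSW design of Harshaw et al. (2024), based on an algorithm of Bansal et al. (2019), controls this trade-off with a parameter $\phi\in(0,1)$. Harshaw (2021) observed that it can be kernelized. Chen & Zhang (2026) apply it to tensor powers of the covariates. Let $K_k$ be the normalized Gram matrix of the $k$th tensor powers, and let $K_\alpha=\sum_k\alpha_kK_k$, where $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. Their assignment $z\in\{\pm1\}^n$ satisfies

$$\operatorname{Cov}(z)\preceq\big(\phi I+(1-\phi)K_\alpha\big)^{-1}.\tag{1}$$

Their main results (Lemma 4.2 and Proposition 5.1 there) consist of (1), its subgaussian version, and the resulting ridge bounds for treatment effect estimation.

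**The feature weights compete.** Inequality (1) bounds the imbalance of the $k$th moment by $1/((1-\phi)\alpha_k)$. Weight given to one degree is taken from the others, and the best allocation depends on the unobserved outcomes. We therefore ask: *can one design do nearly as well as the weights that would be best in hindsight?*

Recent samplers, including the Ising model of Guo et al. (2026) and the convex-order signings of Ercan (2026), also bound the covariance by the inverse of one Gram matrix with diagonal at most one. Cytrynbaum (2026) uses a single kernel in GSW to adapt to unknown Sobolev smoothness. Proposition 7.1 shows that every guarantee of this form loses a factor of order $D$ on our problem. Rao & Zhang (2025) optimize the covariance of a design by multiplicative weights, and our implementation follows that approach.

Our starting point is that raising the degree by two multiplies the Gram matrix entrywise by a positive semidefinite matrix with nonnegative entries. This operation increases ridge leverage scores, and the increase controls how far the ridge hat matrix moves. Since the scores are bounded, different degrees cannot impose many unrelated constraints on the same units.

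Our results are the following.

- **Theory.** For all $\alpha$ supported on degrees at most $D$, one design satisfies
$$\operatorname{Cov}(z)\preceq\Big(\phi I+\frac{1-\phi}{\kappa}K_\alpha\Big)^{-1},\qquad \kappa=O\Big(\log^2 m\,\log\frac{m}{1-\phi}\Big),$$
where $m=\min\{D,\,n,\,\log_2(nD)\}$. We make no assumption on the covariates. A variant also retains (1) for any preferred weights, up to a factor arbitrarily close to one.
- **Tails.** The same $\kappa$ allows exponential tails, and $\kappa=O(\log^2m\log n)$ allows subgaussian tails.
- **Computation.** The covariance guarantee and the subgaussian guarantee are each attained in polynomial time.
- **Lower bounds.** When $1-\phi=1/D$, the optimal worst-case $\kappa$ lies between $\Omega(\log D)$ and $O(\log^3D)$.

**Limitations.** Our constants are large, so the gain is in the order of growth. We do not obtain subgaussian tails at the smaller value of $\kappa$, and the design with exponential tails is only shown to exist. For fixed $\phi$, a constant $\kappa$ is not ruled out.

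**Roadmap.** Section 2 fixes notation. Section 3 develops the matrix inequalities. Sections 4 and 5 give the balance and estimation guarantees. Section 6 gives the algorithm and Section 7 the lower bounds. All proofs appear in Appendix A.

## 2. Problem Setup

**Outcomes and estimation error.** There are $n\ge2$ units with fixed covariates $x_i\in\mathbb R^d$. Let $\mu_i$ be the sum of the two potential outcomes of unit $i$, and assume $\mu\neq0$. A *design* is a distribution of $z\in\{\pm1\}^n$ with $\mathbb Ez=0$. The Horvitz-Thompson estimator $\hat\tau$ of the average treatment effect $\tau$ satisfies $\hat\tau-\tau=\mu^\top z/n$, so it is unbiased.

**Tensor features.** Let $\xi=\max_i\|x_i\|>0$. For $\beta_k\in(\mathbb R^d)^{\otimes k}$, equipped with the Frobenius norm, put $(\Psi_k\beta_k)_i=\langle\beta_k,(x_i/\xi)^{\otimes k}\rangle$. Then $K_k=\Psi_k\Psi_k^*$ has entries $(\langle x_i,x_j\rangle/\xi^2)^k$, with $0^0=1$. For $D\in\{2,3,\dots\}\cup\{\infty\}$, let $\mathcal W_D$ be the set of nonnegative sequences supported on $0\le k\le D$ with sum at most one.

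For $c>0$, the standard ridge identity reads

$$\mu^\top(\phi I+cK_\alpha)^{-1}\mu=\inf_\beta\Big(\frac1\phi\Big\|\mu-\sum_k\Psi_k\beta_k\Big\|^2+\frac1c\sum_k\frac{\|\beta_k\|^2}{\alpha_k}\Big).\tag{2}$$

Here $\beta$ is finitely supported, and only degrees with $\alpha_k>0$ are used. Chen and Zhang's bound on $n\operatorname{var}(\hat\tau)$ is $L_{\phi,\alpha}=n^{-1}\mu^\top(\phi I+(1-\phi)K_\alpha)^{-1}\mu$. It rests on the following result.

**Lemma 2.1** (Harshaw et al., 2024). *Let $Q\succ0$ have diagonal at most one. GSW, run on vectors with Gram matrix $Q$, is a polynomial-time design with $\mathbb Ee^{\theta^\top z}\le\exp(\theta^\top Q^{-1}\theta/2)$ for all $\theta$. In particular, $\operatorname{Cov}(z)\preceq Q^{-1}$.*

**Notation.** We write $\circ$ for the entrywise product, $[s]=\{1,\dots,s\}$, and $A_S$ for the principal submatrix of $A$ on $S$. A correlation matrix is a positive semidefinite (PSD) matrix with unit diagonal.

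## 3. Envelopes for Schur Chains

**Definition 3.1.** A *Schur chain* is a finite sequence of $n\times n$ PSD matrices with diagonal at most one, in which each term is the entrywise product of the previous term and some correlation matrix with nonnegative entries. A family is *admissible* if it is a union of at most two Schur chains.

Restriction to a subset of units preserves admissibility. Throughout, $\mathcal A$ is an admissible family with $M$ members.

For $\lambda>0$, let $P_\lambda(A)=A(A+\lambda I)^{-1}$. Its diagonal entries are the ridge leverage scores.

**Lemma 3.2.** *Let $A\succeq0$ and $B=A\circ\Gamma$, where $\Gamma$ is a correlation matrix with nonnegative entries. For every $i$,*

$$\big\|(P_\lambda(B)-P_\lambda(A))e_i\big\|^2\le2\big(P_\lambda(B)_{ii}-P_\lambda(A)_{ii}\big).$$

That the right side is nonnegative also follows from Choi (1974). The quantitative statement is a unit-by-unit analogue of the entropy-gain inequality of Buscemi et al. (2016). Combining it with the classical Rademacher-Menshov dyadic decomposition gives a common upper bound for the family, up to a term of low rank.

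**Lemma 3.3.** *Let $R\ge1$ be a power of two. There are explicit PSD matrices $H,W$ such that $A\preceq H+W$ for all $A\in\mathcal A$, and*

$$\max_iH_{ii}\le32\log_2^2(4M)\log_2(2R),\qquad\operatorname{rank}W\le Mn/R.$$

*If $R\ge n$, then $W=0$.*

This is a matrix maximal inequality. The case $W=0$ is closely related to the noncommutative maximal ergodic theorems of Junge & Xu (2007). The logarithmic weak-type bound of Spector & Stockdale (2026) for the heat semigroup suggested looking for a logarithmic dependence on $M$. Our proof uses neither result.

The rank bound is small compared with $n$, but a walk eventually has few active units. We need a bound that stays small as the active set shrinks. For $\delta\in(0,1)$, define

$$b=512\log_2^2(4M)\log_2(64M/\delta).$$

**Lemma 3.4.** *For every ordering of the units, there are PSD matrices $H,W$ such that $A\preceq H+W$ for all $A\in\mathcal A$, and*

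$$\max_iH_{ii}\le b,\qquad\operatorname{rank}W_{[s]}\le\delta s/8\quad\text{for all }s\in[n].$$

## 4. Degree-Adaptive Designs

Fix $\delta\in(0,1)$ and a *base matrix* $G\succ0$ with diagonal at most one. The base matrix encodes a guarantee that we wish to retain. The main example is $G=I$ with $\delta=1-\phi$.

### 4.1. Balancing an Admissible Family

Define

$$Q_A=(1-\delta)G+\frac{\delta}{2b}A,\qquad\Theta=\{\theta:\ \theta^\top Q_A^{-1}\theta\le1\text{ for some }A\in\operatorname{conv}\mathcal A\}.$$

A *freezing path* is a sequence $0=y_0,y_1,\dots,y_T$ in $[-1,1]^n$ that stops on first reaching $\{\pm1\}^n$, and in which a coordinate equal to $\pm1$ never changes again. Its active sets are $S_t=\{i:|y_{t-1}(i)|<1\}$.

Our walks move along the bottom eigenvector of a cost matrix restricted to the active set. Related eigenspace walks appear in Larsen (2019) and in the amortized analysis of ellipsoid discrepancy by Pesenti & Vladu (2023). The next lemma bounds the total cost on every path.

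**Lemma 4.1.** *Consider a freezing path and matrices $0\preceq Y_1\preceq\dots\preceq Y_T=\sum_jp_j\theta_j\theta_j^\top$, where the sum is finite, $p_j\ge0$, and $\theta_j\in\Theta$. Let $\ell_t=\lambda_{\min}((Y_t)_{S_t})$. Then*

$$\sum_{t=1}^T\ell_t\big(\|y_t\|^2-\|y_{t-1}\|^2\big)\le\frac{1}{1+\delta/4}\sum_jp_j.$$

The proof applies Lemma 3.4 after the freezing order is known. The dominating matrix may thus differ from path to path, which is how we get past guarantees based on a single Gram matrix.

**Proposition 4.2.** *There is a design with $\mathbb E(\theta^\top z)^2\le1$ and $\mathbb Ee^{\theta^\top z/3}\le2$ for every $\theta\in\Theta$.*

### 4.2. Balancing All Tensor Moments

Put $m=\min\{D,n,\log_2(nD)\}$, so that $m\ge2$.

**Lemma 4.3.** *There is an admissible family $\mathcal A$ with $\log(4M)=O(\log m)$ such that, for every $\alpha\in\mathcal W_D$, some $A\in\operatorname{conv}\mathcal A$ satisfies $K_\alpha\preceq3A$. For finite $D$, the family can be computed in time polynomial in $n$, $d$, and $\log D$.*

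**Theorem 4.4** (Main theorem). *There is an absolute constant $C$ with the following property. Let*

$$\kappa_1=C\log^2m\,\log(m/\delta),\qquad\kappa_2=C\log^2m\,\log n,$$

$$\Sigma_\alpha(\kappa)=\Big((1-\delta)G+\frac\delta\kappa K_\alpha\Big)^{-1}.$$

*(a) There is one design such that, for all $\alpha\in\mathcal W_D$, $\theta\ne0$, and $t\ge0$,*

$$\operatorname{Cov}(z)\preceq\Sigma_\alpha(\kappa_1),\qquad\Pr\Big(|\theta^\top z|\ge t\sqrt{\theta^\top\Sigma_\alpha(\kappa_1)\theta}\Big)\le4e^{-t/3}.$$

*(b) There is an explicit Gram matrix on which GSW satisfies, for all $\alpha\in\mathcal W_D$ and all $\theta$,*

$$\operatorname{Cov}(z)\preceq\Sigma_\alpha(\kappa_2),\qquad\mathbb Ee^{\theta^\top z}\le\exp\big(\theta^\top\Sigma_\alpha(\kappa_2)\theta/2\big).$$

For example, $G=I$ and $\delta=1/2$ give

$$\|\operatorname{Cov}(z)\|\le2,\qquad\max_{k\le D}\Big\|\operatorname{Cov}\Big(\sum_iz_i(x_i/\xi)^{\otimes k}\Big)\Big\|=O(\log^3m).$$

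The imbalance is $O(\log^3D)$ for all $n$ and $d$. It is $O((\log\log n)^3)$ when $D$ is polynomial in $n$, and $O(\log^3n)$ when $D=\infty$.

## 5. Finite-Sample Properties

Define the oracle ridge bound

$$L^*_\phi(\kappa)=\inf_\beta\bigg(\frac1{\phi n}\Big\|\mu-\sum_{k\le D}\Psi_k\beta_k\Big\|^2+\frac{\kappa}{(1-\phi)n}\Big(\sum_{k\le D}\|\beta_k\|\Big)^2\bigg).$$

**Proposition 5.1.** *We have $L^*_\phi(1)=\inf_{\alpha\in\mathcal W_D}L_{\phi,\alpha}$. Take $G=I$ and $\delta=1-\phi$, and put $L_j=L^*_\phi(\kappa_j)$. For all $\gamma>0$, the design of Theorem 4.4(a) satisfies*

$$n\operatorname{var}(\hat\tau)\le L_1,\qquad\Pr(|\hat\tau-\tau|\ge\gamma)\le4\exp\Big(-\frac\gamma3\sqrt{n/L_1}\Big),$$

*and the design of Theorem 4.4(b) satisfies*

$$n\operatorname{var}(\hat\tau)\le L_2,\qquad\Pr(|\hat\tau-\tau|\ge\gamma)\le2\exp\Big(-\frac{\gamma^2n}{2L_2}\Big).$$

The residual has the same coefficient $1/\phi$ as in $L_{\phi,\alpha}$. An experimenter who has preferred weights can keep their guarantee as well.

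**Corollary 5.2.** *Fix $\alpha^0\in\mathcal W_\infty$ and $\delta\in(0,1)$, and take $G=\phi I+(1-\phi)K_{\alpha^0}$. The variance and tail bounds of Proposition 5.1 hold with*

$$L_j=(1-\delta)^{-1}\min\big\{L_{\phi,\alpha^0},\ L^*_\phi(\kappa_j/\delta)\big\}.$$

**When adaptivity improves the bound.** Fix any weights $\alpha$ and let $d=1$. Put half of the units at $x=1$ and half at $x=1-\epsilon$, and let $\mu$ be the indicator of the first half. As $\epsilon\downarrow0$, the matrix $K_\alpha$ tends to a multiple of the all-ones matrix, so $\lim L_{\phi,\alpha}\ge1/(4\phi)$. For each $\epsilon\in(0,1)$, however, $(x_i^k)_i\to\mu$ as $k\to\infty$. With $D=\infty$, Proposition 5.1 therefore gives $n\operatorname{var}(\hat\tau)=O(\log^3n/((1-\phi)n))$.

## 6. Polynomial-Time Implementation

Algorithm 1 combines a deterministic eigenvector walk with matrix multiplicative weights (Arora & Kale, 2007). We work in real arithmetic and count symmetric eigendecomposition as a polynomial-time primitive. Define the block-diagonal matrix

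$$B(z)=\bigoplus_{A\in\mathcal A}Q_A^{1/2}zz^\top Q_A^{1/2}.$$

**Algorithm 1: Degree-Adaptive Design**

**Require:** An admissible family $\mathcal A$, a base matrix $G$, and $\delta\in(0,1)$.

1. Set $\epsilon=\delta/8$ and $N=\lceil2n^2\epsilon^{-2}\log(nM)\rceil$.
2. For $r=1,\dots,N$:
   - Let $Z=\bigoplus_AZ_A$ be $\exp\big(\epsilon n^{-2}\sum_{r'<r}B(z^{(r')})\big)$, normalized to trace one.
   - Set $Y=\sum_AQ_A^{1/2}Z_AQ_A^{1/2}$ and $y=0$.
   - While the active set $S$ of $y$ is nonempty, let $\ell$ be the least eigenvalue of $Y_S$ and $u$ a corresponding unit eigenvector, extended by zero. Choose its sign so that $u^\top(Y-\ell I)y\le0$. Move $y$ in direction $u$ until a new coordinate reaches $\pm1$.
   - Set $z^{(r)}=y$.
3. **Return** $\pm z^{(r)}$, with the sign and the index independent and uniform.

**Lemma 6.1.** *With the family of Lemma 4.3, Algorithm 1 attains the covariance bound of Theorem 4.4(a). For finite $D$, it runs in time polynomial in $n$, $d$, $\log D$, and $1/\delta$, as does the design of Theorem 4.4(b).*

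## 7. Lower Bounds

Say that a PSD matrix $\Sigma$ *has price* $\kappa\ge1$ if $\Sigma\preceq(\phi I+(1-\phi)K_k/\kappa)^{-1}$ for all $k\le D$.

**Proposition 7.1.** *For every finite $D$ there are covariates with the following property. If $Q\succ0$ has diagonal at most one and $Q^{-1}$ has price $\kappa$, then $\kappa\ge(D+1)/2$.*

Thus Theorem 4.4(a) cannot be obtained by substituting a better kernel into Lemma 2.1, even a kernel that depends on the covariates. Proposition 7.1 concerns that guarantee and makes no claim about the actual variance of GSW. The next bound applies to all designs.

**Proposition 7.2.** *There is an absolute constant $c>0$ such that, whenever $D\ge n^2$, some covariates in $\mathbb R^2$ have the following property. If the covariance of a design has price $\kappa$, then*

$$\kappa\ge c\log\frac{n+1}{(1-\phi)n+1}.$$

Taking $n=\lfloor\sqrt D\rfloor$ and $1-\phi=1/D$ gives $\kappa=\Omega(\log D)$. When $D=n^2$ and $1-\phi=n^{-\Omega(1)}$, Theorem 4.4(b) is optimal up to a factor $O((\log\log n)^2)$.

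## A. Missing Proofs

### A.1. Missing Proofs in Section 3

*Proof of Lemma 3.2.* Let $u=(A+\lambda I)^{-1}e_i$, $v=(B+\lambda I)^{-1}e_i$, $g=\Gamma e_i$, and $w=g\circ v$. Since $\Gamma_{ii}=1$, we have $w_i=v_i$, and taking a Schur complement gives $\Gamma\succeq gg^\top$. By the Schur product theorem, $v^\top Bv\ge w^\top Aw$. Hence

$$\begin{aligned}u_i-v_i&=u^\top(A+\lambda I)u-2u^\top(A+\lambda I)w+v^\top(B+\lambda I)v\\&\ge(u-w)^\top A(u-w)+\lambda\sum_j(u_j^2-2g_ju_jv_j+v_j^2).\end{aligned}$$

Each summand equals $g_j(u_j-v_j)^2+(1-g_j)(u_j^2+v_j^2)$. Because $0\le g_j\le1$, this is at least $(u_j-v_j)^2/2$. So $\lambda\|u-v\|^2\le2(u_i-v_i)$. Multiply by $\lambda$ and use $(P_\lambda(B)-P_\lambda(A))e_i=\lambda(u-v)$. $\square$

*Proof of Lemma 3.3.* First consider one chain. By repeating its last term, write it as $A_0,\dots,A_{2^q-1}$, where $q=\lceil\log_2M\rceil$. For $l\ge1$, let $l^-$ be $l$ with its lowest nonzero binary digit set to zero. Define

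$$\Delta_{\lambda,0}=P_\lambda(A_0),\qquad\Delta_{\lambda,l}=P_\lambda(A_l)-P_\lambda(A_{l^-}).$$

Each $P_\lambda(A_k)$ is a sum of at most $q+1$ of these matrices, with distinct indices. Cauchy-Schwarz gives

$$P_\lambda(A_k)^2\preceq(q+1)\sum_l\Delta_{\lambda,l}^2.\tag{3}$$

Entrywise products of nonnegative correlation matrices are nonnegative correlation matrices, so Lemma 3.2 applies to any two terms of the chain. In particular, $P_\lambda(A_k)_{ii}$ is nondecreasing in $k$. It lies in $[0,1/\lambda]$ because $P_\lambda(A_k)\preceq A_k/\lambda$.

The intervals $(l^-,l]$ have $q$ possible lengths, and intervals of equal length are disjoint. By Lemma 3.2, each length contributes at most $2/\lambda$ to $\sum_l(\Delta_{\lambda,l}^2)_{ii}$. The term $l=0$ contributes at most $1/\lambda$, since $P_\lambda(A_0)^2\preceq P_\lambda(A_0)$. Therefore

$$H=I+8(q+1)\sum_{\lambda\in\{1,2,4,\dots,R\}}\lambda\sum_l\Delta_{\lambda,l}^2$$

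has diagonal at most $1+8(q+1)(2q+1)\log_2(2R)\le16(q+1)^2\log_2(2R)$.

For $x\ge0$ we have

$$\min(x,R)\le1+8\sum_{\lambda\in\{1,2,4,\dots,R\}}\lambda\Big(\frac x{x+\lambda}\Big)^2.$$

Indeed, if $x\ge1$, the largest listed $\lambda\le x$ satisfies $\min(x,R)\le2\lambda$ and $x/(x+\lambda)\ge1/2$. Applying this inequality to the eigenvalues of $A_k$ and using (3) gives $A_k\preceq H+(A_k-RI)_+$.

Now add the matrices $H$ of the two chains, note that $q+1\le\log_2(4M)$, and set $W=\sum_{A\in\mathcal A}(A-RI)_+$. Each $A$ has trace at most $n$. It therefore has at most $n/R$ eigenvalues exceeding $R$, and none if $R\ge n$. $\square$

*Proof of Lemma 3.4.* Choose a power of two $\Lambda\in[32M/\delta,64M/\delta]$. Let $J$ be the least integer with $\Lambda^J\ge n$. Put $U_{-1}=\emptyset$ and $U_j=[\min(n,\Lambda^j)]$ for $j\ge0$. In this proof, $N[E]$ denotes the matrix $N$ with all entries outside $E\times E$ set to zero.

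For $A\in\mathcal A$, write $A=F^\top F$, and let $\Pi_j$ be the orthogonal projection onto the span of the columns of $F$ indexed by $U_j$. Then

$$A=\sum_{j=0}^JN_{A,j},\qquad N_{A,j}=F^\top(\Pi_j-\Pi_{j-1})F.$$

We have $0\preceq N_{A,j}\preceq A$ and $\operatorname{rank}N_{A,j}\le\Lambda^j$. The rows and columns of $N_{A,j}$ indexed by $U_{j-1}$ vanish. Split the remaining indices into $E_j=U_{j+1}\setminus U_{j-1}$ and $O_j=[n]\setminus U_{j+1}$. By Cauchy-Schwarz,

$$N_{A,j}\preceq2N_{A,j}[E_j]+2N_{A,j}[O_j]\preceq2A[E_j]+2N_{A,j}[O_j].$$

Apply Lemma 3.3 to the family restricted to $E_j$, with $R=\Lambda^3$. It gives $H_j,W_j$ supported on $E_j$ such that $A[E_j]\preceq H_j+W_j$ for all $A$, and $\operatorname{rank}W_j\le M\Lambda^{j-2}$. Set

$$H=2\sum_jH_j,\qquad W=2\sum_jW_j+2\sum_{A,j}N_{A,j}[O_j].$$

Then $A\preceq H+W$. Each unit belongs to at most two sets $E_j$, so

$$H_{ii}\le128\log_2^2(4M)\log_2(2\Lambda^3)\le b.$$

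Finally, $E_j$ meets $[s]$ only if $\Lambda^{j-1}<s$, and $O_j$ meets $[s]$ only if $\Lambda^{j+1}<s$. Summing two geometric series gives

$$\operatorname{rank}W_{[s]}\le M\sum_{j:\Lambda^{j-1}<s}\Lambda^{j-2}+M\sum_{j:\Lambda^{j+1}<s}\Lambda^j\le\frac{4Ms}\Lambda\le\frac{\delta s}8.\qquad\square$$

### A.2. Missing Proofs in Section 4

*Proof of Lemma 4.1.* Order the units so that every $S_t$ is an initial segment. Let $\lambda_s=\lambda_{\min}((Y_T)_{[s]})$. This sequence is nonnegative and nonincreasing, while $\ell_t$ is nonnegative and nondecreasing.

**Step 1: Reduction to initial segments.** Put $\ell_0=0$ and $S_{T+1}=\emptyset$. Summation by parts and $n-\|y_{t-1}\|^2\le|S_t|$ give

$$\begin{aligned}\sum_t\ell_t(\|y_t\|^2-\|y_{t-1}\|^2)&=\sum_t(\ell_t-\ell_{t-1})(n-\|y_{t-1}\|^2)\\&\le\sum_t(\ell_t-\ell_{t-1})|S_t|\\&=\sum_t\ell_t(|S_t|-|S_{t+1}|)\le\sum_{s=1}^n\lambda_s.\end{aligned}$$

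The last inequality holds because $\ell_t\le\lambda_s$ whenever $s\le|S_t|$.

**Step 2: A trace bound.** Apply Lemma 3.4 to this ordering and set

$$Q^0=(1-\delta)G+\frac\delta{2b}H,\qquad Q=Q^0+\frac\delta{2b}W.$$

Then $Q\succeq Q_A$ for all $A\in\operatorname{conv}\mathcal A$, so $\operatorname{tr}(Y_TQ^{-1})\le\sum_jp_j$. The diagonal of $Q^0$ is at most $1-\delta/2$.

Let $v_1,\dots,v_r$ be an orthonormal basis of $\ker W_{[s]}$, so that $r\ge(1-\delta/8)s$. Two applications of Cauchy-Schwarz give

$$\operatorname{tr}\big((Q_{[s]})^{-1}\big)\ge\sum_{l=1}^r\frac1{v_l^\top Q^0_{[s]}v_l}\ge\frac{r^2}{\operatorname{tr}Q^0_{[s]}}\ge\frac{1-\delta/4}{1-\delta/2}\,s\ge(1+\delta/4)s.\tag{4}$$

**Step 3: Telescoping.** Let $C_s$ be $(Q_{[s]})^{-1}$ extended by zero, with $C_0=0$. For every $\theta$,

$$\theta^\top C_s\theta=\max\{2\theta^\top u-u^\top Qu:\operatorname{supp}u\subseteq[s]\}.$$

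Hence $C_s-C_{s-1}$ is PSD, and it is supported on $[s]$. With $\lambda_{n+1}=0$, inequality (4) yields

$$\begin{aligned}\operatorname{tr}(Y_TQ^{-1})&\ge\sum_s\lambda_s\operatorname{tr}(C_s-C_{s-1})\\&=\sum_s(\lambda_s-\lambda_{s+1})\operatorname{tr}C_s\ge(1+\delta/4)\sum_s\lambda_s.\end{aligned}$$

The three steps prove the lemma. $\square$

*Proof of Proposition 4.2.* Fix finitely many $\theta_j\in\Theta$ and numbers $p_j,w_j\ge0$. Define

$$\Phi(y)=\sum_jp_j(\theta_j^\top y)^2+\sum_jw_je^{\theta_j^\top y/3}.$$

**Step 1: A random freezing path.** Choose $h>0$ with $h\|\theta_j\|\le3$ for all $j$. At step $t$, put

$$\omega_{j,t}=\max_{r<t}e^{\theta_j^\top y_r/3},\qquad Y_t=\sum_j\Big(p_j+\frac{w_j\omega_{j,t}}9\Big)\theta_j\theta_j^\top.$$

The running maxima make $Y_t$ nondecreasing. Let $u_t$ be a unit eigenvector of $(Y_t)_{S_t}$ for its least eigenvalue $\ell_t$, extended by zero. Set $y_t=y_{t-1}+\eta_tu_t$, where $\eta_t$ has conditional mean zero and is supported on the two endpoints of

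$$\{\eta\in[-h,h]:y_{t-1}+\eta u_t\in[-1,1]^n\}.$$

If the endpoints are $\pm h$, then $\|y_t\|^2$ has drift $h^2$. Otherwise the nearer endpoint freezes a coordinate and is chosen with probability at least $1/2$. Thus $h^{-2}\|y_t\|^2$ plus the number of frozen coordinates is bounded and has drift at least $1/2$ before termination. The stopping time $T$ therefore has finite mean. Let $z=y_T$.

**Step 2: The expected potential.** Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_{t-1}[\Phi(y_t)-\Phi(y_{t-1})]\le(u_t^\top Y_tu_t)\,\mathbb E_{t-1}\eta_t^2=\mathbb E_{t-1}\big[\ell_t(\|y_t\|^2-\|y_{t-1}\|^2)\big].$$

All increments are bounded and $\mathbb ET<\infty$, so we may sum up to $T$. Applying Lemma 4.1 on each path gives

$$\mathbb E\Phi(z)\le\sum_jw_j+\sum_jp_j+\frac19\sum_jw_j\,\mathbb E\omega_{j,T}.$$

The stopped process $e^{\theta_j^\top y_t/6}$ is a bounded nonnegative submartingale. Doob's $L^2$ inequality gives $\mathbb E\omega_{j,T}\le4\,\mathbb Ee^{\theta_j^\top z/3}$. Consequently,

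$$\sum_jp_j\big(\mathbb E(\theta_j^\top z)^2-1\big)+\sum_jw_j\Big(\frac59\mathbb Ee^{\theta_j^\top z/3}-1\Big)\le0.$$

**Step 3: One law for all directions.** For each choice of nonnegative weights, we have found a law on $\{\pm1\}^n$ satisfying the last inequality. By the finite minimax theorem, one law makes every bracket nonpositive. The set of laws on $\{\pm1\}^n$ is compact and the constraints are closed, so one law does this for all $\theta\in\Theta$. Since $\Theta=-\Theta$, multiplying $z$ by an independent uniform sign preserves the bounds and ensures $\mathbb Ez=0$. $\square$

*Proof of Lemma 4.3.* Let $\Gamma$ be $K_1$ with its diagonal raised to one, and let $\Gamma_k$ be its $k$th entrywise power. Each $\Gamma_k$ is a correlation matrix. Also $K_k\preceq\Gamma_k$, because the difference is a nonnegative diagonal matrix.

For any finite set $\mathcal D$ of degrees, $\mathcal A=\{\Gamma_k:k\in\mathcal D\}\cup\{I\}$ is admissible. Indeed, the even degrees form one chain, the odd degrees form another, and $I=\Gamma_k\circ I$ can be appended to either.

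It suffices to show that each $\Gamma_k$ with $k\le D$ is at most three times a member of $\operatorname{conv}\mathcal A$. Averaging over $\alpha$, with any missing mass placed on $I$, then gives the claim. We describe three choices of $\mathcal D$.

**First choice.** For finite $D$, take all $D+1$ degrees.

**Second choice.** The function $\nu(k)=\sum_{i,j}|\Gamma_{ij}|^k$ is nonincreasing, with values in $[n,n^2]$. Among the degrees at most $D$, keep one for each occurring combination of parity and $\lfloor\nu(k)\rfloor$. This gives at most $2n^2$ degrees, which can be found by bisection when $D$ is finite. If $l$ represents $k$, then

$$\|\Gamma_k-\Gamma_l\|\le\sum_{i,j}|\Gamma_{ij}^k-\Gamma_{ij}^l|=|\nu(k)-\nu(l)|<1.$$

Hence $\Gamma_k\preceq\Gamma_l+I$.

**Third choice.** For finite $D$, let $r=\lceil\log_3(2n)\rceil$ and keep all degrees below $8r^2$. For each $N=2^j\cdot8r^2\le D$ with $j\ge0$, let $h=N/(4r^2)$, which is even. Keep the nodes $N+ih$ and $N+1+ih$ for $0\le i<4r^2$. This gives $O(\log^2n\log D)$ degrees.

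Fix an integer $k\in[N,2N]$ and consider the nodes $l$ of this interval that have the parity of $k$. Every point of $[N,2N]$ is within $h$ of such a node. For a polynomial $p$ of degree at most $r$, the Markov brothers' inequality gives $\|p'\|_\infty\le2r^2\|p\|_\infty/N$ on this interval. Hence $\|p\|_\infty\le2\max_l|p(l)|$. By Hahn-Banach, there are numbers $c_l$ such that

$$\sum_l|c_l|\le2,\qquad p(k)=\sum_lc_lp(l)\quad\text{whenever }\deg p\le r.$$

For $\rho\in(0,1]$, the entire function $s\mapsto\rho^s$ is bounded by one on the disc $|s-3N/2|\le3N/2$. By Cauchy's estimates, its Taylor polynomial of degree $r$ at $3N/2$ has error at most $\sum_{j>r}3^{-j}=3^{-r}/2$ on $[N,2N]$. Therefore

$$\Big|\rho^k-\sum_lc_l\rho^l\Big|\le\frac32\,3^{-r}\le\frac1n.$$

This is trivial for $\rho=0$, and it extends to $\rho\in[-1,0)$ because the parities agree. Applying it entrywise gives $\|\Gamma_k-\sum_lc_l\Gamma_l\|\le1$. So $\Gamma_k\preceq I+\sum_l|c_l|\Gamma_l$, as required.

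The smallest of the available choices has $\log(4M)=O(\log m)$. $\square$

*Proof of Theorem 4.4.* Take the family of Lemma 4.3. Given $\alpha$, choose $A\in\operatorname{conv}\mathcal A$ with $K_\alpha\preceq3A$. Increasing $\kappa$ only weakens the conclusions.

For (a), we have $Q_A^{-1}\preceq\Sigma_\alpha(6b)$. Thus $\theta/\sqrt{\theta^\top\Sigma_\alpha(6b)\theta}$ and its negative belong to $\Theta$. Proposition 4.2 and Markov's inequality give both bounds with $\kappa=6b=O(\log^2m\log(m/\delta))$.

For (b), apply Lemma 3.3 with a power of two $R\in[n,2n]$. Then $K_\alpha\preceq3H$, and the diagonal of $H$ is at most $b'=32\log_2^2(4M)\log_2(4n)$. The matrix $Q=(1-\delta)G+\delta H/b'$ has diagonal at most one, and $Q^{-1}\preceq\Sigma_\alpha(3b')$. Lemma 2.1 gives the claim with $\kappa=3b'=O(\log^2m\log n)$. $\square$

### A.3. Missing Proofs in Section 5

*Proof of Proposition 5.1.* We use a standard identity from multiple kernel learning (Micchelli & Pontil, 2005):

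$$\min_{\alpha\in\mathcal W_D}\sum_k\frac{\|\beta_k\|^2}{\alpha_k}=\Big(\sum_k\|\beta_k\|\Big)^2.$$

It follows from Cauchy-Schwarz, with equality when $\alpha_k=\|\beta_k\|/\sum_l\|\beta_l\|$. Taking $c=(1-\phi)/\kappa$ in (2) and exchanging the infima gives

$$L^*_\phi(\kappa)=\inf_{\alpha\in\mathcal W_D}n^{-1}\mu^\top\Sigma_\alpha(\kappa)\mu.$$

The case $\kappa=1$ is the first assertion. For the others, apply Theorem 4.4 to $\theta=\mu/n$, using the Chernoff bound in part (b). The designs do not depend on $\alpha$, so we may take the infimum over $\alpha$ in each bound. $\square$

*Proof of Corollary 5.2.* For this base matrix,

$$\Sigma_\alpha(\kappa)^{-1}\succeq(1-\delta)G\qquad\text{and}\qquad\Sigma_\alpha(\kappa)^{-1}\succeq(1-\delta)\Big(\phi I+\frac{1-\phi}{\kappa/\delta}K_\alpha\Big).$$

Invert each inequality and argue as in Proposition 5.1. $\square$

### A.4. Missing Proofs in Section 6

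*Proof of Lemma 6.1.* Consider round $r$. Diagonalizing the blocks $Z_A$ writes $Y=\sum_jp_j\theta_j\theta_j^\top$, where $p_j\ge0$ and $\sum_jp_j=1$. Each $\theta_j$ equals $Q_A^{1/2}v$ for some $A$ and some unit vector $v$, so $\theta_j\in\Theta$.

In the inner loop, $u^\top(Y-\ell I)u=0$ and $u^\top(Y-\ell I)y\le0$. Hence a step changes $y^\top Yy$ by at most $\ell$ times the change in $\|y\|^2$. Lemma 4.1, with all $Y_t=Y$, gives

$$\operatorname{tr}\big(ZB(z^{(r)})\big)=(z^{(r)})^\top Yz^{(r)}\le\frac1{1+2\epsilon}.$$

Each $Q_A$ has diagonal at most one, so $0\preceq B(z)\preceq n^2I$. Also $e^x\le1+(1+\epsilon)x$ on $[0,\epsilon]$. By the Golden-Thompson inequality, each round multiplies the trace of the unnormalized exponential by at most

$$1+\frac{\epsilon}{n^2}\cdot\frac{1+\epsilon}{1+2\epsilon}.$$

The initial trace is $nM$, so

$$\lambda_{\max}\Big(\frac1N\sum_rB(z^{(r)})\Big)\le\frac{1+\epsilon}{1+2\epsilon}+\frac{n^2\log(nM)}{\epsilon N}\le1-\frac\epsilon2+\frac\epsilon2=1.$$

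The output has mean zero, and its covariance $\Sigma$ satisfies $Q_A^{1/2}\Sigma Q_A^{1/2}\preceq I$ for all $A\in\mathcal A$. Equivalently, $\Sigma^{1/2}Q_A\Sigma^{1/2}\preceq I$. This condition is affine in $A$, so it extends to $\operatorname{conv}\mathcal A$. Lemma 4.3 now gives $\Sigma\preceq\Sigma_\alpha(6b)$ for all $\alpha\in\mathcal W_D$.

There are $N$ rounds, each with at most $n$ inner steps, and $M\le2n^2+1$. This proves the time bound for Algorithm 1. The matrix $H$ in Theorem 4.4(b) requires $O(M\log n)$ matrix inversions and products. $\square$

### A.5. Missing Proofs in Section 7

*Proof of Proposition 7.1.* Let $d=D^2$, and let the covariates be all $n=2^d$ points of $\{\pm1\}^d$. Then $K_k=\mathbb E\chi\chi^\top$, where $\chi(x)=x(j_1)\cdots x(j_k)$ for independent uniform indices $j_1,\dots,j_k\in[d]$. For $k\le D$, the indices are distinct with probability at least $1-\binom k2/d\ge1/2$.

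Let $\Pi_k$ project onto the span of the multilinear monomials of degree $k$. These projections are mutually orthogonal, and $\operatorname{tr}(\Pi_kK_k)\ge n/2$. The hypothesis says that $Q-\phi I\succeq(1-\phi)K_k/\kappa\succeq0$. Therefore

$$(1-\phi)n\ge\operatorname{tr}(Q-\phi I)\ge\sum_{k=0}^D\operatorname{tr}\big(\Pi_k(Q-\phi I)\big)\ge\frac{(1-\phi)(D+1)n}{2\kappa}.\qquad\square$$

*Proof of Proposition 7.2.* Take $x_l=(\cos(2\pi l/n),\sin(2\pi l/n))$ and put $\delta=1-\phi$. Let $v_j=n^{-1/2}(e^{2\pi\mathrm ijl/n})_{l\in[n]}$, and let $X_k$ be a sum of $k$ independent uniform signs. Since $\cos^k\vartheta=\mathbb Ee^{\mathrm iX_k\vartheta}$, the vector $v_j$ is an eigenvector of $K_k$ with eigenvalue $n\Pr(X_k\equiv j\bmod n)$.

The integers $j$ and $j^2$ have the same parity. By Stirling's formula, there is $c_0\in(0,1]$ with $\Pr(X_{j^2}=j)\ge c_0/j$ for all $j\ge1$. For each $j\in[n]$, apply the hypothesis with $k=j^2\le D$ to obtain

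$$v_j^*\operatorname{Cov}(z)v_j\le\frac1{\phi+s_j},\qquad s_j=\frac{c_0\delta n}{\kappa j}.$$

Sum over $j$ and use $\operatorname{tr}\operatorname{Cov}(z)=n$. Multiplying by $\phi$ and rearranging gives $\sum_js_j/(\phi+s_j)\le\delta n$. For $j\ge\delta n$ we have $s_j\le1$. Hence

$$\delta n\ge\frac{c_0\delta n}{2\kappa}\sum_{j=\lceil\delta n\rceil}^n\frac1j\ge\frac{c_0\delta n}{2\kappa}\log\frac{n+1}{\delta n+1}.$$

The claim follows with $c=c_0/2$. $\square$
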